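# On pure-state preparation under imperfect detection for angular momentum systems and qubit registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pure states of an $N$-level angular momentum system can be prepared from the maximally mixed state by a continuous measurement of $J_z$ with efficiency $\eta<1$, feedback rotations and a stopping rule. With two control axes, they are exactly the states with at most two distinct Majorana points. With one axis, the points must also lie on a fixed great circle. Every other state has a neighborhood that trajectories almost surely never enter, so neither waiting nor postselection helps. For unrestricted control amplitude, the optimal mean time to reach infidelity $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ for rotated eigenstates and $\exp\Theta(1/\varepsilon)$ for the other preparable states. With two unrestricted controls, perfect detection makes every pure state preparable, and so does any non-normal linear probe at any positive efficiency. For qubit registers with local feedback, one adjustable self-adjoint one-body probe of efficiency $\eta<1$ and no auxiliary qubit, a state is preparable if and only if it has a continuous symmetry under invertible local operations. In that model, the optimal infidelity of two-dimensional cluster states is of order $1-\eta$, uniformly in their size.

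## 1 Introduction

The state of a continuously monitored quantum system, conditioned on the measurement record, obeys a stochastic master equation [5]. The measurement can purify the state, and a Hamiltonian chosen from the record can direct this purification. The standard example is an angular momentum system in which $J_z$ is measured and the feedback acts through $J_y$. It was proposed in [21] as a source of Dicke states. Mirrahimi and van Handel [17] proved that each eigenstate of $J_z$ can be globally stabilized at any efficiency $\eta>0$. Liang, Amini and Mason [12] obtained almost sure exponential convergence. Later work treated noise-assisted feedback [6] and model errors [13]; see [14] for a recent review.

In these results the target is an eigenstate of the measured operator. The paper [12] also shows that the rank of a trajectory cannot decrease, so a mixed state can at best approach a pure one. It closes by asking about entangled targets, such as GHZ states, and other measurement operators. This leads to the question studied here: which pure states can be approached at all, and at what cost?

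The closest obstruction we know concerns stabilization. Qi, Pan and Guo [19] used the drift of the purity to show that, for $\eta<1$, a target disturbed by the measurement cannot be the limit of a trajectory. Preparation asks for less, since the controller may wait until the trajectory passes near the target and then switch off the probe. As we shall see, this does produce states that are not eigenstates. Liu, Wang, Li and Ma [15] bound purification rates under imperfect detection. Lie-algebraic methods have been used to study the estimation algebra of quantum filters [1] and manifolds that confine their trajectories [20]. Zhang, Martin and Whaley [24] study numerically protocols for Dicke and GHZ states under perfect detection. To our knowledge, the set of preparable states has not been determined for the systems considered here.

Our main contribution is to determine this set for two families of systems, starting from the maximally mixed state and with $0<\eta<1$.

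For angular momentum systems, the preparable states are the images of the eigenstates under $SL(2,\mathbb R)$ if there is one control, as in [12], and under $SL(2,\mathbb C)$ if there are two (Theorem 6.1). They form a set of real dimension at most four, however large $N$ is. For unrestricted control amplitude, we find the order of the optimal preparation time, or of its logarithm, for every target (Theorem 6.2). With two unrestricted controls, the obstruction disappears if $\eta=1$ or if the probe is non-normal (Theorem 6.4).

For qubit registers with local feedback and an adjustable self-adjoint one-body probe, the preparable states are the eigenvectors of nonzero traceless one-body operators (Theorem 7.1).

The impossibility statements come from one estimate, valid along almost every trajectory (Theorem 5.1). A change of frame removes the feedback and the observed noise. In the remaining equation, progress toward the target produces a proportional amount of impurity, unless the target has a continuous symmetry. A weighted version (Theorem 5.2) gives bounds independent of the dimension for GHZ states of a collective spin and for a class of bounded-degree graph states.

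**Notations.** We write $A^*$ for the adjoint and $\|A\|$ for the operator norm. The set of $N\times N$ density matrices is $\mathcal S$, with $N\ge2$. A nonzero vector is identified with the pure state it defines. For a matrix $X$ we set
$$\mathsf C_X(\sigma)=X\sigma X^*,\qquad \mathsf D_X(\sigma)=X\sigma+\sigma X^*,$$
so that $e^{t\mathsf D_X}=\mathsf C_{e^{tX}}$. The target is a unit vector $\psi$. The fidelity of a nonzero $\sigma\ge0$ and the variance of a matrix $A$ are
$$f(\sigma)=\frac{\langle\psi,\sigma\psi\rangle}{\operatorname{Tr}\sigma},\qquad \mathscr V(A)=\|(I-\psi\psi^*)A\psi\|^2 .$$

## 2 System description

Let $\mathcal U$ be a set of pairs $(H,L)$, where $H=H^*$ is a Hamiltonian and $L$ is a measurement operator. Let the record $y_t$ be a Wiener process under a reference measure $\mathbb Q$. A *control* is a $\mathcal U$-valued process $(H_t,L_t)$, progressively measurable with respect to the record and bounded on bounded time intervals. For $\eta\in(0,1]$, the Zakai equation is
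$$d\tilde\rho_t=\big(\mathsf D_{-iH_t-L_t^*L_t/2}+\mathsf C_{L_t}\big)\tilde\rho_t\,dt+\sqrt\eta\,\mathsf D_{L_t}\tilde\rho_t\,dy_t,\qquad\tilde\rho_0=\rho_0\in\mathcal S. \tag{1}$$
Up to time $t$, the physical law $\mathbb P$ has the positive density $\operatorname{Tr}\tilde\rho_t$ with respect to $\mathbb Q$. The conditional state $\rho_t=\tilde\rho_t/\operatorname{Tr}\tilde\rho_t$ satisfies
$$d\rho_t=\big(\mathsf D_{-iH_t-L_t^*L_t/2}+\mathsf C_{L_t}\big)\rho_t\,dt+\sqrt\eta\,\big(\mathsf D_{L_t}\rho_t-\operatorname{Tr}(\mathsf D_{L_t}\rho_t)\rho_t\big)dW_t, \tag{2}$$
where $W$ is a Wiener process under $\mathbb P$.

Let $J=(N-1)/2$. Let $J_x,J_y,J_z$ be the spin-$J$ matrices, with $J_ze_k=(J-k)e_k$ for $0\le k\le 2J$, and put $J_\pm=J_x\pm iJ_y$. Fix $M>0$, $\omega\ge0$ and $U\in(0,\infty]$. We consider three models.

- **(M1)** $L=\sqrt MJ_z$ and $H=\omega J_z+uJ_y$, with $u\in\mathbb R$ and $|u|\le U$. This is the system of [12].
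- **(M2)** $L=\sqrt MJ_z$ and $H=\omega J_z+uJ_y+u'J_x$, with $u,u'\in\mathbb R$ and $|u|,|u'|\le U$.
- **(M3)** The space is $(\mathbb C^2)^{\otimes n}$. Both $H$ and $L$ are arbitrary real linear combinations of the single-qubit Pauli matrices $X_j,Y_j,Z_j$.

To each model we attach a connected matrix group. The group $G_1$ is the image of $SL(2,\mathbb R)$, with Lie algebra $\mathfrak g_1=\operatorname{span}_{\mathbb R}\{J_z,J_\pm\}$. The group $G_2$ is the image of $SL(2,\mathbb C)$, with $\mathfrak g_2=\operatorname{span}_{\mathbb C}\{J_z,J_\pm\}$. They contain, respectively, the group $K_1$ of rotations about $y$ and the group $K_2$ of all rotations. Finally $G_3=SL(2,\mathbb C)^{\otimes n}$, with $\mathfrak g_3=\operatorname{span}_{\mathbb C}\{X_j,Y_j,Z_j\}$.

Our general bounds hold under the following assumption.

**(A)** There are a connected Lie group $G\subset GL(N,\mathbb C)$ with Lie algebra $\mathfrak g$, and constants $\theta\in\mathbb R$ and $\beta\ge1$, such that every $(H,L)\in\mathcal U$ satisfies
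$$L=L^*\in\mathfrak g,\qquad -i(H-\theta L)\in\mathfrak g,\qquad|\theta|\le(\beta-1)\|L\|.$$
Moreover, $L\ne0$ for some pair in $\mathcal U$.

Model (M1) satisfies (A) with $G_1$, $\theta=\omega/\sqrt M$ and $\beta=1+\omega/(MJ)$. Models (M2) and (M3) satisfy it with $G_2$ and $G_3$, $\theta=0$ and $\beta=1$.

**Definition 2.1.** A *protocol* is a control together with a $\mathbb P$-almost surely finite stopping time $\tau$. Taking $\rho_0=I/N$ and infima over all protocols, we set
$$\mathcal I(\psi)=\inf\mathbb E\big(1-f(\rho_\tau)\big),\qquad T_\varepsilon(\psi)=\inf\big\{\mathbb E\tau:\ \mathbb E(1-f(\rho_\tau))\le\varepsilon\big\},$$
with $\inf\emptyset=\infty$. The state $\psi$ is *preparable* if $\mathcal I(\psi)=0$.

The choice $\rho_0=I/N$ is made for definiteness. Our constructions work from every known initial state, and Theorem 5.1 covers every invertible one.

## 3 Basic stochastic and geometric tools

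**Stratonovich equation and support theorem.** For constant $(H,L)$, equation (1) reads $d\tilde\rho=\widehat F_{H,L}\tilde\rho\,dt+\sqrt\eta\,\mathsf D_L\tilde\rho\circ dy$, where
$$\widehat F_{H,L}=\mathsf D_{-iH-\frac12L^*L-\frac\eta2L^2}+(1-\eta)\mathsf C_L .$$
Call *elementary* any finite product of maps $\exp t(\widehat F_{H,L}+v\mathsf D_L)$ with $t\ge0$, $v\in\mathbb R$ and $(H,L)\in\mathcal U$.

We use the following consequence of the support theorem [22]. Given an elementary map, apply the corresponding piecewise constant control $(H,L)$. Then the random propagator of (1) lies in any given neighborhood of that map with positive $\mathbb Q$-probability. The theorem is applied on each interval of constancy, after truncating the linear coefficients away from the deterministic path.

We denote by $\Sigma$ the closure of the set of positive multiples of elementary maps. It is a semigroup of positive maps.

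**Stochastic exponential.** If $\xi$ is a continuous semimartingale in the Lie algebra of a matrix Lie group, then the solution of $dg=(\circ\, d\xi)\,g$ with $g_0=I$ stays in that group [9].

**Generators of a semigroup.** We use two standard facts from geometric control [10, 11].

- **(F1)** For a closed matrix semigroup containing the identity, the $X$ such that $e^{tX}$ belongs to it for all $t\ge0$ form a closed convex cone. This cone is invariant under conjugation by elements that belong to the semigroup together with their inverses.
- **(F2)** Suppose a family of matrices generates a real Lie algebra $\mathfrak h$. The finite products of their exponentials $e^{tX}$, $t\in\mathbb R$, form the connected group with Lie algebra $\mathfrak h$. The products with all $t\ge0$ have nonempty interior in that group.

We write $\mathfrak w$ for the cone that (F1) associates with $\Sigma$. Note that
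$$\mathsf C_g\big(\mathsf D_B+(1-\eta)\mathsf C_L\big)\mathsf C_g^{-1}=\mathsf D_{gBg^{-1}}+(1-\eta)\mathsf C_{gLg^{-1}}. \tag{3}$$

## 4 Preliminary results

The first lemma is a transformation of Doss–Sussmann type [7, 23], written in a frame attached to the final time.

**Lemma 4.1.** *Assume (A) and fix a control. Almost surely, for every $T\ge0$ there is an absolutely continuous path $\sigma$ of nonzero positive semidefinite matrices with $\sigma(T)=\tilde\rho_T$, with $\sigma(0)=g\rho_0g^*$ for some $g\in G$, and with*
$$\dot\sigma=B\sigma+\sigma B^*+(1-\eta)A\sigma A^*. \tag{4}$$
*Here $A(t)$ is bounded on $[0,T]$ and conjugate to $L_t$ by an element of $G$, and $B=-i\theta A-\frac{1+\eta}2A^2$.*

*Proof.* Let $g_t\in G$ be the stochastic exponential given by
$$dg_t=\big(-i(H_t-\theta L_t)+\tfrac\eta2L_t^2\big)g_t\,dt+\sqrt\eta\,L_tg_t\,dy_t,\qquad g_0=I .$$
Let $\pi_t$ solve (4) with $A=g_t^{-1}L_tg_t$, the corresponding $B$, and $\pi_0=\rho_0$. By Itô's formula, $g_t\pi_tg_t^*$ has diffusion operator $\sqrt\eta\,\mathsf D_L$ and drift operator
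$$\mathsf D_{-i(H-\theta L)+\frac\eta2L^2}+\eta\,\mathsf C_L+\mathsf D_{-i\theta L-\frac{1+\eta}2L^2}+(1-\eta)\mathsf C_L .$$
These are the coefficients of (1). By uniqueness, $\tilde\rho_t=g_t\pi_tg_t^*$ for all $t$, almost surely. Given $T$, take $\sigma(t)=g_T\pi_tg_T^*$ and use (3). ∎

The next lemma is deterministic. It requires no upper bound on $B+B^*$, which will matter in Theorem 5.2.

**Lemma 4.2.** *Let $\sigma$ be a path of nonzero positive semidefinite matrices solving (4) on $[t_0,T]$, with arbitrary bounded measurable $A$ and $B$. Let $\gamma\in(0,1]$ and let $w\ge0$ be integrable. Suppose that at almost every time there is a unit vector $\xi\perp\psi$ such that*
$$B+B^*\ge-2wI,\quad\|B^*\psi\|\le w,\quad\|A^*\psi\|^2\le w,\quad\|A^*\xi\|^2\le w,\quad|\langle\xi,A\psi\rangle|^2\ge\gamma w. \tag{5}$$
*Let $0<r\le\gamma/64$. If $f(\sigma(t_0))\le1-r$ or $\int_{t_0}^Tw\,dt\ge r/10$, then*
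$$1-f(\sigma(T))\ge\frac{(1-\eta)\gamma r}{160}.$$

*Proof.* Write $m=\operatorname{Tr}\sigma$, $a=\langle\psi,\sigma\psi\rangle$ and $f=a/m$. We may assume $1-f(T)\le r/2$, since otherwise the conclusion holds.

**Step 1: the fidelity grows at a bounded rate.** By (5), $\dot m\ge-2wm$ and $|\dot a|\le3wm$. Hence $\dot f\le5w$, and the first alternative in the hypothesis implies the second. Choose $t_1$ with $\int_{t_1}^Tw\,dt=r/10$. Then $f\ge1-r\ge1/2$ on $[t_1,T]$.

**Step 2: impurity is produced near the target.** On $[t_1,T]$ define
$$\phi=\frac{\sigma\psi}a=\psi+z,\qquad\Pi=I-\phi\psi^*,\qquad S=\sigma-a\phi\phi^*,\qquad\delta=\frac{\operatorname{Tr}S}a .$$
Here $z\perp\psi$. The Schur complement $S$ satisfies $S\ge0$, $S\psi=0$ and $S=\Pi\sigma=\sigma\Pi^*$. Taking traces gives
$$\delta+\|z\|^2=\frac{1-f}f\le2(1-f)\le2r. \tag{6}$$
Differentiating $S=\sigma-\sigma\psi\psi^*\sigma/a$, we obtain
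$$\dot S=\Pi\dot\sigma\Pi^*=\Pi BS+SB^*\Pi^*+(1-\eta)\Pi A\sigma A^*\Pi^* .$$
Since $S\phi=Sz$, $\|z\|\le1$ and $\sigma\ge a\phi\phi^*$,
$$\begin{aligned}\operatorname{Tr}\dot S&\ge\operatorname{Tr}\big((B+B^*)S\big)-2|\langle B^*\psi,Sz\rangle|+(1-\eta)a\|\Pi A\phi\|^2\\&\ge-4w\operatorname{Tr}S+(1-\eta)a\|\Pi A\phi\|^2 .\end{aligned}$$
Moreover,
$$\langle\xi,\Pi A\phi\rangle=\langle\xi,A\psi\rangle+\langle A^*\xi,z\rangle-\langle\xi,z\rangle\langle A^*\psi,\phi\rangle .$$
By (5), (6) and $\|\phi\|\le\sqrt2$, the modulus of this number is at least $\sqrt{\gamma w}-(1+\sqrt2)\sqrt{2rw}\ge\frac12\sqrt{\gamma w}$. Since $|\dot a|/a\le6w$, we conclude that
$$\dot\delta\ge w\Big(\frac{(1-\eta)\gamma}4-10\,\delta\Big).$$

**Step 3: integration.** Since $\delta(t_1)\ge0$, this gives
$$\delta(T)\ge\frac{(1-\eta)\gamma}{40}(1-e^{-r})\ge\frac{(1-\eta)\gamma r}{80}.$$
The result follows from (6). ∎

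We now turn to constructions. Let $\mathcal R$ be the set of $\rho'\in\mathcal S$ with the following property: for every $\rho\in\mathcal S$, the state $\rho'$ is a limit of states $\Lambda\rho/\operatorname{Tr}\Lambda\rho$ with $\Lambda\in\Sigma$. The set $\mathcal R$ is closed. If $\rho'\in\mathcal R$, $\Lambda\in\Sigma$ and $\Lambda\rho'\ne0$, then $\Lambda\rho'/\operatorname{Tr}\Lambda\rho'\in\mathcal R$.

**Lemma 4.3.** *Let $O$ be an open neighborhood of $\rho'\in\mathcal R$. From every initial state there is a protocol with $\mathbb E\tau<\infty$ and $\rho_\tau\in O$ almost surely. In particular, $\mathcal I(\psi)\le1-f(\rho')$.*

*Proof.* Given $\rho$, choose an elementary map $\Lambda$ that sends $\rho$ into $O$ after normalization. All maps near $\Lambda$ do the same for all states near $\rho$, with trace bounded away from zero. By the support theorem, one deterministic control of finite duration therefore brings all states near $\rho$ into $O$ with $\mathbb P$-probability bounded below.

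Cover $\mathcal S$ by finitely many such neighborhoods. Apply the control assigned to the current state, stop if the result lies in $O$, and otherwise repeat. The trials have bounded duration and a uniformly positive probability of success. ∎

**Lemma 4.4.** *In model (M$j$), $j=1,2,3$, the semigroup $\Sigma$ contains $\mathsf C_g$ for every $g\in G_j$. It also contains $\mathsf C_P$ for every spectral projector $P$ of an admissible $L$.*

*Proof.* Dividing $\widehat F_{H,L}+v\mathsf D_L$ by $|v|$ and letting $v\to\pm\infty$ gives $\pm\mathsf D_L\in\mathfrak w$. In the same way, $\pm\mathsf D_{-iH_1}\in\mathfrak w$ whenever $H_1$ can be applied with unrestricted amplitude. With (F2), this proves the first claim for (M3).

In (M1), conjugate $\widehat F_{H,L}$ by $\mathsf C_{e^{sJ_z}}$. By (3), only the term $-iuJ_y$ changes, and it becomes $-\frac u2(e^sJ_+-e^{-s}J_-)$. Multiply by $e^{-|s|}$ and let $s\to\pm\infty$. Since $u$ can take either sign, $\pm\mathsf D_{J_+}$ and $\pm\mathsf D_{J_-}$ belong to $\mathfrak w$. In (M2), the control $u'$ gives $\pm\mathsf D_{iJ_+}$ and $\pm\mathsf D_{iJ_-}$ as well. Now apply (F2).

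For the second claim, let $P_\mu$ be the spectral projectors of $L$ and fix an eigenvalue $\lambda$. The pair $(\theta L,L)$ is admissible. The map $\widehat F_{\theta L,L}+2\eta\lambda\mathsf D_L-2\eta\lambda^2$ multiplies the block $P_\mu\sigma P_\nu$ by
$$-i\theta(\mu-\nu)-\tfrac12(\mu-\nu)^2-\tfrac\eta2(\mu+\nu-2\lambda)^2 .$$
Its exponential at time $t$ therefore tends to $\mathsf C_{P_\lambda}$ as $t\to\infty$. ∎

## 5 Fidelity bounds under imperfect detection

Assume (A). Let $\mathcal C\subset\mathfrak g$ be the closure of
$$\{c\,gLg^{-1}:\ c\ge0,\ g\in G,\ (H,L)\in\mathcal U\}.$$
Let $\mathcal Z$ be the set of unit vectors that are eigenvectors of some nonzero element of $\mathcal C$. Define
$$\gamma_\psi=\frac1\beta\min\{\mathscr V(A):A\in\mathcal C,\ \|A\|=1\},\qquad d_\psi=1-\sup_{g\in G}f(g\rho_0g^*).$$

**Theorem 5.1.** *Assume (A) and $\eta\in(0,1)$. For every control, almost surely,*
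$$1-f(\rho_t)\ge(1-\eta)\frac{\gamma_\psi}{160}\min\Big\{\frac{\gamma_\psi}{64},\,d_\psi\Big\}\qquad\text{for all }t\ge0. \tag{7}$$
*The right-hand side is positive if $\psi\notin\mathcal Z$ and $\rho_0$ is either invertible or a mixture of states in $\mathcal Z$. In particular, every preparable state belongs to $\mathcal Z$.*

*Proof.* We may assume $\gamma_\psi,d_\psi>0$ when proving (7). Take the path of Lemma 4.1. Since $A(t)$ has the spectrum of the self-adjoint matrix $L_t$, we have $\|A\|\ge\|L_t\|$ and hence $\|B\|\le\beta\|A\|^2$. Thus (5) holds with $w=\beta\|A\|^2$, $\gamma=\gamma_\psi$ and $\xi$ along $(I-\psi\psi^*)A\psi$. Also $f(\sigma(0))\le1-d_\psi$. Lemma 4.2 gives (7).

Let $\psi\notin\mathcal Z$. Since $\mathscr V(A)=0$ only when $\psi$ is an eigenvector of $A$, compactness gives $\gamma_\psi>0$. The set $\mathcal Z$ is compact and is invariant under $G$ up to normalization. If $\rho_0$ is a mixture of its elements, it follows that
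$$d_\psi\ge1-\max_{x\in\mathcal Z}|\langle\psi,x\rangle|^2>0 .$$
This covers $I/N$, because $\mathcal Z$ contains an orthonormal eigenbasis of some $L\neq0$. Finally, if $\rho_0\ge\mu I$ with $\mu>0$, then $1-f(g\rho_0g^*)\ge\mu\,(1-f(gg^*))$. ∎

Because (7) holds almost surely, it also holds after conditioning on any event of positive probability.

The constant $\gamma_\psi$ can tend to zero as the dimension grows. To avoid this loss, we discount states far from the target by a time-dependent weight. The idea is that of the shrinking norms in the abstract Cauchy–Kovalevskaya theorem [18].

**Theorem 5.2.** *Assume (A) with $\theta=0$, and let $\eta\in(0,1)$. Let $\mathcal N\ge0$ be a matrix with $\mathcal N\psi=0$, let $E$ be its spectral projector for $[0,1]$, and put $A_\lambda=e^{-\lambda\mathcal N}Ae^{\lambda\mathcal N}$. Suppose that, for some $b\ge1$, the following hold for all $A\in\mathcal C$, $\lambda\in[0,1]$, $\phi\in\mathbb C^N$ and $g\in G$:*

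1. *$\|A_\lambda\phi\|^2$ and $\|A_\lambda^*\phi\|^2$ are at most $b\,\mathscr V(A)\langle\phi,(\mathcal N+I)\phi\rangle$;*
2. *$A\psi$ and $A^*\psi$ lie in the range of $E$;*
3. *$\langle\psi,g\rho_0g^*\psi\rangle\le\frac12\operatorname{Tr}(Eg\rho_0g^*)$.*

*Then for every control, almost surely, $1-f(\rho_t)\ge c_0(1-\eta)/b^2$ for all $t\ge0$, where $c_0=4\cdot10^{-7}$.*

*Proof.* Fix $T$ and take the path of Lemma 4.1. Put
$$v(t)=\mathscr V(A(t)),\qquad\lambda(t)=b\int_t^Tv\,ds,$$
and let $t_0$ be the first time at which $\lambda\le1$. On $[t_0,T]$, the path $\hat\sigma=e^{-\lambda\mathcal N}\sigma e^{-\lambda\mathcal N}$ solves (4) with coefficients
$$\hat A=A_\lambda,\qquad\hat B=bv\,\mathcal N-\tfrac{1+\eta}2A_\lambda^2 ,$$
and $\hat\sigma(T)=\tilde\rho_T$.

We check (5) with $w=2bv$ and $\gamma=1/(15b)$. If $v=0$, then $A=0$ by condition 1 and there is nothing to check. Otherwise, condition 1 gives
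$$\operatorname{Re}\langle\phi,\hat B\phi\rangle\ge bv\langle\phi,\mathcal N\phi\rangle-\|A_\lambda^*\phi\|\,\|A_\lambda\phi\|\ge-bv\|\phi\|^2 .$$
Let $\xi$ be the unit vector along $(I-\psi\psi^*)A_\lambda\psi=e^{-\lambda\mathcal N}(I-\psi\psi^*)A\psi$. By condition 2, the vectors $\psi$, $\xi$ and $A_\lambda^*\psi$ lie in the range of $E$. On that range, $A_\lambda^*$ has norm at most $\sqrt w$. This gives the three norm bounds in (5). Lastly,
$$|\langle\xi,A_\lambda\psi\rangle|^2\ge e^{-2}v\ge\gamma w .$$

Take $r=\gamma/64$. If $t_0>0$, then $\int_{t_0}^Tw\,dt=2$. If $t_0=0$, use $e^{-2\lambda\mathcal N}\ge\psi\psi^*+e^{-2}(E-\psi\psi^*)$ and condition 3 to get
$$f(\hat\sigma(0))\le\frac1{1+e^{-2}}\le1-r .$$
In both cases Lemma 4.2 gives $1-f(\rho_T)\ge(1-\eta)\gamma^2/10240\ge c_0(1-\eta)/b^2$. ∎

## 6 State preparation for angular momentum systems

### 6.1 Preparable states

Identify $e_k$ with the binary form $\binom{2J}k^{1/2}x^{2J-k}y^k$. Then $G_2$ acts by linear changes of variables. The $2J$ projective roots of a form are the Majorana points of the state; see [3].

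For $j=1,2$, let $\mathcal D_j$ be the set of states $ge_k$ with $g\in G_j$ and $0\le k\le2J$. Thus $\mathcal D_2$ consists of the states with at most two distinct Majorana points. In $\mathcal D_1$ the roots are also real, which means that the points lie on the great circle orthogonal to the $y$ axis.

**Theorem 6.1.** *Consider (M$j$), $j=1,2$, with $\eta\in(0,1)$ and any $U\in(0,\infty]$. A pure state is preparable if and only if it belongs to $\mathcal D_j$. For every other target, the right-hand side of (7) is positive whenever $\rho_0$ is invertible or a mixture of states in $\mathcal D_j$.*

*Proof.* A nonzero element of $\mathfrak{sl}(2,\mathbb C)$ is conjugate to a diagonal matrix or to an upper triangular nilpotent one. For $j=1$, the elements of $\mathcal C$ come from real traceless $2\times2$ matrices with nonpositive determinant, so the conjugation can be chosen in $SL(2,\mathbb R)$. In both cases, each nonzero $A\in\mathcal C$ is $G_j$-conjugate to a multiple of $J_z$ or of $J_+$. The eigenvectors of $J_z$ are the $e_k$, and the only eigenvector of $J_+$ is $e_0$. Hence $\mathcal Z=\mathcal D_j$, and Theorem 5.1 gives the negative statements.

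For the converse, note that $\langle e_k,J_y^{|k-l|}e_l\rangle\ne0$ for all $k,l$. Each entry of $e^{-isJ_y}$ is therefore a nonzero analytic function of $s$. We can thus fix a rotation $R\in K_1$ with no zero entry.

Given $\rho$, choose $l$ with $\langle e_l,\rho e_l\rangle>0$. Let $g\in G_j$ and $X=g\,e_ke_k^*\,R\,e_le_l^*$. By Lemma 4.4, $\mathsf C_X\in\Sigma$, and this map sends $\rho$ to a positive multiple of the state $ge_k$. Hence $\mathcal D_j\subset\mathcal R$, and Lemma 4.3 applies. ∎

### 6.2 Preparation time

In (M$j$), a *rotated eigenstate* is a state $ke_l$ with $k\in K_j$.

**Theorem 6.2.** *Consider (M$j$), $j=1,2$, with $\eta\in(0,1)$ and $U=\infty$. There are $c,C>0$, depending on the target and the system, such that the following hold for all sufficiently small $\varepsilon$.*

1. *If $\psi$ is a rotated eigenstate, then $c\log(1/\varepsilon)\le T_\varepsilon(\psi)\le C\log(1/\varepsilon)$.*
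2. *If $\psi\in\mathcal D_j$ is not a rotated eigenstate, then $e^{c/\varepsilon}\le T_\varepsilon(\psi)\le e^{C/\varepsilon}$.*
3. *If $\psi\notin\mathcal D_j$, then $T_\varepsilon(\psi)=\infty$.*

*If $U<\infty$, the lower bound in 2 holds for every $\psi$ that is not an eigenvector of $J_z$.*

*Proof.* Statement 3 follows from Theorem 6.1. In Steps 1 and 2, fix a protocol with $\mathbb E\tau<\infty$ and mean infidelity at most $\varepsilon$. Constants do not depend on the protocol or on $\varepsilon$.

**Step 1: the logarithmic lower bound.** We use the determinant, as is done in [15]. In the proof of Lemma 4.1 we have $\det g_t=1$ and
$$\frac d{dt}\log\det\pi_t=2\operatorname{Re}\operatorname{Tr}B+(1-\eta)\operatorname{Tr}(\pi_t^{-1}A\pi_tA^*)\ge-(1+\eta)\operatorname{Tr}L^2 .$$
Under $\mathbb P$, the process $\log\operatorname{Tr}\tilde\rho_t$ has bounded drift and diffusion coefficients. Hence
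$$\mathbb E\log\det\rho_\tau\ge-N\log N-C\,\mathbb E\tau .$$
The number $1-f(\rho)$ is at least the smallest eigenvalue of $\rho$, and so at least $\det\rho$. Jensen's inequality gives $\log\varepsilon\ge-N\log N-C\,\mathbb E\tau$.

**Step 2: the exponential lower bound.** Let $\ell(\rho)=1-\operatorname{Tr}\rho^2$ and $\bar L=L-\operatorname{Tr}(L\rho)I$. As in [15, 19], Itô's formula gives $d\ell=p\,dt+q\,dW$ with
$$p=2(1-\eta)\operatorname{Tr}(\bar L^2\rho^2)-2(1+\eta)\operatorname{Tr}(\bar L\rho\bar L\rho),\qquad q=-4\sqrt\eta\operatorname{Tr}(\bar L\rho^2).$$
The trace norm of $\rho^2-\rho\operatorname{Tr}\rho^2$ is at most $2\ell$, so $|q|\le8\|L\|\ell$. At a pure state, $p$ equals $2(1-\eta)$ times the variance of $L$.

Suppose $\psi$ is not a rotated eigenstate. Then $p\ge p_0>0$ on a $K_j$-invariant neighborhood $O$ of the compact orbit $K_j\psi$, and we may assume $I/N\notin O$. Choose a smooth $K_j$-invariant function $\chi$ with values in $[0,1]$, supported in $O$ and equal to one near the orbit. By invariance, the controls do not appear in $d\chi(\rho_t)$. Its coefficients are therefore bounded independently of the protocol.

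For a constant $\alpha>0$, set
$$h=\chi-\frac\ell{8\varepsilon},\qquad V=e^{\alpha h/\varepsilon}.$$
Where $h>0$, we have $\rho\in O$ and $\ell<8\varepsilon$. There the drift of $h$ is at most $C-p_0/(8\varepsilon)$, and its diffusion coefficient is bounded by $C$. The drift of $V$ is then at most
$$\frac{\alpha V}{\varepsilon^2}\Big(C\varepsilon-\frac{p_0}8+\frac{\alpha C^2}2\Big),$$
which is negative for a small fixed $\alpha$ and all small $\varepsilon$. Where $h\le0$, we have $V\le1$, and the drift of $V$ is at most $C\varepsilon^{-4}$. Since $V$ is bounded and $V(\rho_0)\le1$,
$$\mathbb EV(\rho_\tau)\le1+C\varepsilon^{-4}\,\mathbb E\tau .$$
With probability at least $1/2$ we have $1-f(\rho_\tau)\le2\varepsilon$. On this event $\chi=1$ and $\ell\le4\varepsilon$, so $h\ge1/2$. Thus $\mathbb EV(\rho_\tau)\ge\frac12e^{\alpha/(2\varepsilon)}$, and the lower bound follows.

If $U<\infty$, the coefficients of $d\chi$ are bounded without any invariance. The same proof then works with $K_j$ replaced by the trivial group.

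**Step 3: the upper bounds.** By the singular value decomposition, $\psi$ is proportional to $k_2e^{sJ_z}k_1e_l$ with $k_1,k_2\in K_j$ and $s\in\mathbb R$. In case 1 we take $s=0$.

Suppose first that rotations are instantaneous. Consider the following trial, where waiting means applying zero control:
$$\text{wait }t_1,\quad\text{apply }R,\quad\text{wait }t_1,\quad\text{apply }k_1,\quad\text{wait }t_2,\quad\text{apply }k_2 .$$
Here $t_1=C_1\log(1/\varepsilon)$. We take $t_2=0$ in case 1 and $t_2=c_1\varepsilon$ in case 2.

After the first wait, the off-diagonal entries of the mean state have modulus at most $e^{-Mt_1/2}$. Let $x=\langle e_l,\rho e_l\rangle$ and $p_1=\frac13\min_{k,k'}|R_{kk'}|^2$. After $R$ we then have $\mathbb Ex\ge2p_1$ for small $\varepsilon$, whatever the initial state.

During the second wait, $x$ is a martingale. By [12, Theorem 5.1], with zero control the mean Bures distance to the set of eigenstates is at most $Ce^{-\eta Mt/2}$, uniformly in the initial state. This distance dominates $x(1-x)$. Since
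$$x\le\mathbf 1_{\{x>1-\varepsilon^4\}}+\varepsilon^{-4}x(1-x),$$
a sufficiently large $C_1$ gives $x>1-\varepsilon^4$ with probability at least $p_1$. The state is then within $O(\varepsilon^2)$ of $e_l$.

In case 2, the maps $\widehat F$ and $\mathsf D_L$ commute during the last wait. Its propagator is therefore $e^{t_2\widehat F}\mathsf C_{\exp(\sqrt{\eta M}\,YJ_z)}$, where $Y$ is the increment of the record. On the event $|\sqrt{\eta M}\,Y-s|\le t_2$, this is within $O(t_2)$ of $\mathsf C_{e^{sJ_z}}$, and the likelihood factor is bounded below. Under $\mathbb Q$, the variable $Y$ is centered Gaussian with variance $t_2$. The event thus has conditional $\mathbb P$-probability at least $e^{-C/\varepsilon}$.

Take $c_1$ small. From any initial state, the trial then ends with infidelity below $\varepsilon/2$ with probability at least $p_\varepsilon$. Here $p_\varepsilon=p_1$ in case 1 and $p_\varepsilon=p_1e^{-C/\varepsilon}$ in case 2.

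Each rotation is a product of at most three rotations about controlled axes. Replace these by constant pulses. As the pulse durations tend to zero, the propagator of the trial converges in $L^2(\mathbb Q)$ to the instantaneous one; this follows from Gronwall's lemma in the rotating frame. For short enough pulses, the trial therefore ends with infidelity below $\varepsilon$ with probability at least $p_\varepsilon/2$, uniformly in the initial state. Repeating it until this happens gives $\mathbb E\tau\le C\log(1/\varepsilon)/p_\varepsilon$. ∎

With bounded feedback, the eigenstates stabilized in [12] are therefore the only pure targets for which the preparation time can be subexponential in $1/\varepsilon$.

### 6.3 Perfect detection and non-normal probes

Let $\mathfrak q$ be the complex span of $I$, $\mathfrak g_2$ and the products of two elements of $\mathfrak g_2$. For $N\ge3$, the quotient $\mathfrak q/(\mathbb CI+\mathfrak g_2)$ is the irreducible five-dimensional representation of $G_2$, acting by conjugation.

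**Lemma 6.3.** *Let $N\ge3$ and $B\in\mathfrak q\setminus(\mathbb CI+\mathfrak g_2)$. Every invertible matrix is a finite product of nonzero scalars, elements of $G_2$, and matrices $e^{tB}$ with $t\ge0$.*

*Proof.* Let $\Gamma$ be the semigroup of these products. Let $\mathfrak h$ be the real Lie algebra generated by $\mathbb CI$, $\mathfrak g_2$ and $B$.

Consider the brackets $[A_1,[\dots,[A_k,B]]]$ with $k\ge1$ and $A_i\in\mathfrak g_2$. Their real span is a complex invariant subspace with nonzero image in the quotient above. Hence $\mathfrak h\supset\mathfrak q$, and $\mathfrak h$ contains the complex Lie algebra generated by $J_z^2$ and $J_\pm$.

The matrix $J_+$ is a combination, with nonzero coefficients, of the matrices $e_{k-1}e_k^*$. These are eigenvectors of $[J_z^2,\cdot\,]$ with distinct eigenvalues $2(J-k)+1$. Hence $\mathfrak h$ contains all their complex multiples, and likewise those of their adjoints. It follows that $\mathfrak h=\mathfrak{gl}(N,\mathbb C)$.

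The sum of $kBk^{-1}$ over the 24 rotations of the cube is scalar, because this group fixes no nonzero vector and no nonzero traceless quadratic form. Up to a scalar, $-B$ is thus a sum of conjugates of $B$. By (F1) and (F2), $\Gamma$ is dense in $GL(N,\mathbb C)$ and contains a nonempty open set $O$. For any invertible $X$, the open set $XO^{-1}$ meets $\Gamma$. Hence $X\in\Gamma$. ∎

For $N\le3$, every pure state belongs to $\mathcal D_2$. The next theorem treats the remaining dimensions.

**Theorem 6.4.** *Consider (M2) with $U=\infty$ and $N\ge4$.*

1. *If $\eta=1$, every pure state is preparable.*
2. *If $\psi\notin\mathcal D_2$, there are $c,C>0$ independent of $\eta$ such that $c(1-\eta)\le\mathcal I(\psi)\le C(1-\eta)$.*
3. *Replace $\sqrt MJ_z$ by any nonzero $L\in\mathfrak g_2$, and let $\eta\in(0,1)$. Every pure state is preparable if and only if $LL^*\ne L^*L$.*

*Proof.* By Lemma 6.3, $\psi$ is proportional to $Xe_0$, where $X$ is a finite product of elements of $G_2$ and matrices $e^{-tMJ_z^2}$ with $t\ge0$. By Lemma 4.4 and (F1), we may cancel the Hamiltonian, so $\widehat F_{0,L}\in\mathfrak w$. The map $\exp(t\widehat F_{0,L})$ is smooth in $\eta$ and equals $\mathsf C_{e^{-tMJ_z^2}}$ at $\eta=1$. Hence $\Sigma$ contains a map $\mathsf C_X+O(1-\eta)$. Since $e_0\in\mathcal R$ for every $\eta$, Lemma 4.3 gives statement 1 and the upper bound in statement 2. The lower bound is (7).

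For statement 3, write $L=L_1+iL_2$ with $L_1,L_2$ self-adjoint. If $L$ is normal, then $L_1$ and $L_2$ commute and are therefore linearly dependent. Thus $L^*=\zeta L$ with $|\zeta|=1$. The calculation in Lemma 4.1 then holds with $\theta=0$ and $B=-\frac{\zeta+\eta}2A^2$. Since $\|B\|\le\|A\|^2$, the proof of Theorem 5.1 is unchanged, and no state outside $\mathcal D_2$ is preparable.

Suppose now that $L$ is not normal. Then $L_1\ne0$, so $L$ and the generators of rotations generate $\mathfrak g_2$ as a real Lie algebra. As in Lemma 4.4, $\mathsf C_g\in\Sigma$ for all $g\in G_2$, and so $\widehat F_{0,L}\in\mathfrak w$. We use (3) to suppress the term $(1-\eta)\mathsf C_L$.

- Suppose $L$ is nilpotent. After a rotation, $L=cJ_+$. Conjugating by $e^{sJ_z}$ and letting $s\to-\infty$ sends $L$ to zero and leaves $L^*L$ unchanged. Hence $\mathsf D_B\in\mathfrak w$ for $B=-\frac12|c|^2J_-J_+$.
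- Otherwise, $gLg^{-1}=cJ_z$ for some $g\in G_2$ and $c\ne0$. Write $gL^*g^{-1}=b_0J_z+b_+J_++b_-J_-$. Since $[L,L^*]\ne0$, one of $b_\pm$ is nonzero. Conjugate by $e^{sJ_z}g$, multiply by $e^{-|s|}$ and let $s\to\pm\infty$ with the matching sign. This gives $\mathsf D_B\in\mathfrak w$ for $B=-\frac12cb_\pm J_\pm J_z$.

In both cases $B$ satisfies the hypothesis of Lemma 6.3. So $\Sigma$ contains $\mathsf C_X$ for all invertible $X$, and by closure for all $X$. Taking $X=\psi e_l^*$, with $l$ chosen according to the initial state, gives $\psi\in\mathcal R$. ∎

Statement 3 includes collective fluorescence, $L=J_-$. The mechanism in that case is analogous to noiseless loss suppression in optics [16].

## 7 State preparation for qubit registers

We say that $\psi\in(\mathbb C^2)^{\otimes n}$ has a *continuous local symmetry* if it is an eigenvector of a nonzero $A\in\mathfrak g_3$. Equivalently, the stabilizer of the line $\mathbb C\psi$ in $G_3$ has positive dimension.

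**Theorem 7.1.** *Consider (M3). For $\eta\in(0,1)$, a pure state is preparable if and only if it has a continuous local symmetry. For every other state $\psi$, there are $c,C>0$ independent of $\eta$ such that $c(1-\eta)\le\mathcal I(\psi)\le C(1-\eta)$. For $\eta=1$, every pure state is preparable.*

*Proof.* Necessity and the lower bound follow from Theorem 5.1, since $\mathcal C\subset\mathfrak g_3$. For the constructions, Lemma 4.4 and closure allow us to apply any single-qubit matrix. We may also project onto any eigenspace of $\sum_jc_jZ_j$ with real $c_j$. Write $|x\rangle$, $x\in\{0,1\}^n$, for the computational basis.

**Step 1: every state $\phi\otimes|0\rangle$ belongs to $\mathcal R$.** Single-qubit projections and flips bring any state to $|0\cdots0\rangle$. We use the last qubit as a helper, in a postselected form of the parity gate of [4]. For distinct $i,j<n$, perform these operations:

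1. put the helper in the state $|+\rangle$;
2. project onto $x_n=x_i$;
3. apply a Hadamard gate to the helper;
4. project onto $x_n=x_j$;
5. apply $|0\rangle\langle+|$ to the helper.

The two projections are onto the kernels of $Z_n-Z_i$ and $Z_n-Z_j$. The sequence multiplies $|x_1\cdots x_{n-1}0\rangle$ by $2^{-3/2}(-1)^{x_ix_j}$, so it implements a controlled-$Z$ gate. Such gates and single-qubit unitaries generate all unitaries on $n-1$ qubits [2].

**Step 2: every eigenvector of a nonzero real combination $\sum_jc_jZ_j$ belongs to $\mathcal R$.** Relabel the qubits so that $c_n\ne0$. Let $P$ project onto the eigenspace containing $\psi=\sum_x\psi_x|x\rangle$. On that eigenspace, $x_n$ is determined by the other bits. Hence
$$\psi=\sqrt2\,P\big(\phi\otimes|+\rangle\big),\qquad\phi=\sum_x\psi_x|x_1\cdots x_{n-1}\rangle,$$
and Step 1 applies.

**Step 3: general symmetries.** Let $\psi$ be an eigenvector of a nonzero $A\in\mathfrak g_3$. Since $\mathcal R$ is $G_3$-invariant, we may put each local term of $A$ in Jordan form:
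$$A=\sum_{j\in I_1}c_jZ_j+\sum_{j\in I_2}|0\rangle\langle1|_j ,$$
where $I_1$ and $I_2$ are disjoint and $c_j\ne0$. The two sums are the semisimple and nilpotent parts of $A$, so $\psi$ is an eigenvector of each.

If $I_1\ne\emptyset$, the first sum is diagonal and $\psi$ is an eigenvector of its real and imaginary parts. One of them is nonzero, so Step 2 applies.

If $I_1=\emptyset$, then $A\psi=0$ and $A$ is the raising operator of the total spin of $I_2$. Thus $\psi=\sum_s\psi_s$, where $\psi_s$ has spin $s$ and weight $s$. Let $m\in\{0,\frac12\}$ equal $|I_2|/2$ modulo one. Lowering $\psi_s$ gives a vector $\phi_s$ of weight $m$ with $A^{s-m}\phi_s=(s-m)!\,\psi_s$. Then
$$\psi=\lim_{t\to\infty}e^{tA}\sum_st^{-(s-m)}\phi_s .$$
For each $t$, the sum is an eigenvector of $\sum_{j\in I_2}Z_j$, and $e^{tA}\in G_3$. Step 2 and the closedness of $\mathcal R$ give $\psi\in\mathcal R$.

**Step 4: an approximate gate without a helper.** On two qubits, take $L=Z_1+Z_2$. At $\eta=1$, the map $\exp(t\widehat F_{0,L})$ is proportional to $\mathsf C_{e^{-2tZ_1Z_2}}$. Conjugation by $X_1$ reverses the sign in the exponent. The matrix $Z_1Z_2$ and the complex single-qubit matrices of trace zero generate $\mathfrak{sl}(4,\mathbb C)$ as a real Lie algebra. By (F2), the controlled-$Z$ gate is, up to a scalar, a finite product of local matrices and these exponentials.

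The same product at efficiency $\eta$ gives a two-qubit map
$$\mathsf C_{CZ}+O(1-\eta)\in\Sigma. \tag{8}$$
It acts as the identity on the other qubits. Its error in the norm induced by the trace norm therefore has a constant independent of $n$. Using (8) in an exact circuit for $\psi$ gives $\mathcal I(\psi)\le C(1-\eta)$. ∎

Step 1 shows that one additional qubit, if it may be left in the state $|0\rangle$, removes the obstruction.

**Corollary 7.2.** *Consider (M3) with $\eta\in(0,1)$.*

1. *For $n\le3$, every pure state is preparable.*
2. *A stabilizer state is preparable if and only if its stabilizer group has an element of weight one or two.*
3. *For $n\ge5$, the preparable states form a proper algebraic subset of projective space.*

*Proof.* A state is preparable exactly when the linear map $A\mapsto\psi\wedge A\psi$ on $\mathfrak g_3$ has rank less than $3n$. This is an algebraic condition. The rank is at most $2^n-1$, which is less than $3n$ for $n\le3$.

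Let $\psi$ be a stabilizer state. A stabilizer element of weight one is itself a symmetry generator. If $\pm pp'$ stabilizes $\psi$, where $p,p'$ are Pauli matrices on different qubits, then $(p\mp p')\psi=0$. If there is no element of either kind, then $\psi$ and the $3n$ vectors $p\psi$ are orthonormal, and the rank is $3n$. This last case occurs for the graph state of a cycle of length $n\ge5$, as checked in Section 8. ∎

The local symmetries of stabilizer states are studied in detail in [8].

## 8 Examples

We apply Theorem 5.2 to two families of targets.

The first is the GHZ state of $n=2J$ atoms under collective measurement and control. The coherent spin states are the states $ge_0$ with $g\in G_2$. Their mixtures include $I/N$.

**Theorem 8.1.** *Consider (M1) or (M2) with $N\ge4$ and $\eta\in(0,1)$. Let $\psi=(e_0+e_{2J})/\sqrt2$, and let $\rho_0$ be a mixture of coherent spin states. There is a universal $c>0$ such that, for every control, almost surely, $1-f(\rho_t)\ge c(1-\eta)$ for all $t\ge0$.*

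*Proof.* It suffices to treat (M2). Take $\mathcal N=JI-|J_z|$. For $A=\alpha_0J_z+\alpha_+J_++\alpha_-J_-$ we have
$$\mathscr V(A)=J^2|\alpha_0|^2+J|\alpha_+|^2+J|\alpha_-|^2 .$$
The shifts $J_\pm$ change $\mathcal N$ by at most one, and $\|J_\pm\phi\|^2\le2J\langle\phi,(\mathcal N+I)\phi\rangle$. By the Cauchy–Schwarz inequality, condition 1 of Theorem 5.2 holds with $b=1+4e^2$. Condition 2 is immediate.

The components of a coherent state satisfy $|x_1x_{n-1}|=n|x_0x_n|$. Therefore
$$\tfrac12|x_0+x_n|^2\le\tfrac12|x_0-x_n|^2+|x_1|^2+|x_{n-1}|^2 .$$
Since $G_2$ preserves coherent states, this is condition 3. ∎

By Corollary 7.2, the same GHZ state is preparable in (M3), where the qubits can be addressed individually.

The second family consists of graph states. For a graph on $n$ vertices, let $\partial j$ be the set of neighbors of $j$. The graph state is the common fixed vector of the matrices $X_j\prod_{k\in\partial j}Z_k$.

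**Theorem 8.2.** *Consider (M3) with $\eta\in(0,1)$. Let $\psi$ be the state of a graph whose degrees lie between $2$ and $D-1$. Suppose no two vertices have the same set $\partial j$, or the same set $\partial j\cup\{j\}$. Then, with universal constants $c,C>0$,*
$$c\,D^{-4}(1-\eta)\le\mathcal I(\psi)\le C\,D\,(1-\eta).$$
*The lower bound holds for $1-f(\rho_t)$ at all times, almost surely, from every separable initial state.*

The hypotheses hold for cycles of length at least five, and for rectangular grids with at least three vertices on each side.

*Proof.* For a set $x$ of vertices, let $\psi_x=\prod_{j\in x}Z_j\psi$. These vectors form an orthonormal basis. A single-qubit Pauli matrix $p$ sends $\psi_x$ to $\psi_{x\triangle s_p}$ up to a phase, where
$$s_{Z_j}=\{j\},\qquad s_{X_j}=\partial j,\qquad s_{Y_j}=\partial j\cup\{j\}.$$
These sets are nonempty and distinct. This follows from the hypotheses, together with the fact that $\partial j=\partial k\cup\{k\}$ would force $j\in\partial j$. Each set has at most $D$ elements, and each vertex lies in at most $2D$ of them. In particular, $\mathscr V(A)=\sum_p|\alpha_p|^2$ for $A=\sum_p\alpha_pp$.

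Define $\mathcal N\psi_x=(|x|/D)\psi_x$. Condition 2 of Theorem 5.2 is then clear.

For condition 1, let $Q$ be either $A_\lambda$ or $A_\lambda^*$. Then
$$Q\psi_x=\sum_pq_p(x)\,\psi_{x\triangle s_p},\qquad|q_p(x)|\le e|\alpha_p| .$$
Split $Q=Q_1+Q_2$, where $Q_1$ contains the terms with $s_p\cap x=\emptyset$. Let $\phi=\sum_x\phi_x\psi_x$.

The coefficient of $\psi_{x'}$ in $Q_1\phi$ involves only those $p$ with $s_p\subset x'$, and there are at most $2D|x'|$ of them. The Cauchy–Schwarz inequality gives
$$\|Q_1\phi\|^2\le e^2\,\mathscr V(A)\sum_x2D(|x|+D)|\phi_x|^2 .$$
For $Q_2$, apply the Cauchy–Schwarz inequality so as to extract $\sum_p|\alpha_p|^2$. Each $x$ meets at most $2D|x|$ of the sets $s_p$, so
$$\|Q_2\phi\|^2\le e^2\,\mathscr V(A)\sum_x2D|x|\,|\phi_x|^2 .$$
Condition 1 therefore holds with $b=8e^2D^2$.

For condition 3, note that the first qubit of $\psi$ is maximally entangled with a two-dimensional subspace $F$ of the other qubits. The space $\mathbb C^2\otimes F$ is spanned by $\psi,X_1\psi,Y_1\psi,Z_1\psi$, so it lies in the range of $E$. The projection of a product vector onto this space is a product vector, and at most half of its squared norm lies along $\psi$. Since $G_3$ preserves separability, condition 3 follows. Theorem 5.2 now gives the lower bound.

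For the upper bound, remove one vertex. By Step 1 in the proof of Theorem 7.1, the state of the remaining graph, tensored with $|+\rangle$, belongs to $\mathcal R$. Restore the fewer than $D$ missing edges with the gates (8). The resulting state belongs to $\mathcal R$ and has infidelity at most $CD(1-\eta)$. Lemma 4.3 completes the proof. ∎

## 9 Conclusion and perspectives

For a self-adjoint probe with imperfect detection, under assumption (A), a pure state can be prepared from the maximally mixed state only if it is an eigenvector of a nonzero element of $\mathcal C$. We proved that this condition is also sufficient for angular momentum systems with one or two control axes, and for qubit registers with an adjustable one-body probe. For angular momentum systems with unrestricted control amplitude, we also classified the targets by the growth of their preparation time.

Several questions remain open. We do not claim that the condition is sufficient for every system satisfying (A). Our numerical constants are far from optimized, and we have not determined the exact value of $\mathcal I(\psi)$, even for the three-atom GHZ state in (M2). Finally, the constructions for qubit registers and non-normal probes rely on rare records, and we have not estimated their optimal duration.
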